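# Limits of Likelihood Based Hierarchical Clustering in I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Castro, Coates and Nowak estimate a dendrogram from noisy pairwise similarities by likelihood methods, and treat non-binary trees by penalizing the number of links. This paper determines how far their methods can be improved when the errors are independent and identically distributed. The number $N$ of objects tends to infinity, and performance is measured in the worst case over trees whose internal links have length at least $\delta$. For every log-concave error density we find the sharp threshold in $\delta$ for three tasks: recovering a binary tree, finding a tree compatible with an arbitrary tree, and recovering an arbitrary tree. Average linkage, followed in the third case by a pruning pass, attains all three.

For standard Gaussian errors the thresholds are $\delta^2=4\ln N$, $8\ln N$ and $12\ln N$, and we determine the minimax success probability of the first and third tasks up to $o(1)$. In the same Gaussian model, the link-penalized estimator with its best penalty parameter needs $\delta^2$ of order $d+\ln N$ on trees with up to $d$ children per node. It can therefore need more data than necessary by a factor of order $N/\ln N$. Charging each link by the size of its cluster restores the order $\ln N$.

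## I. Introduction

A hierarchical clustering arranges objects in nested classes, which form a tree called a dendrogram. In some problems this tree physically exists, like the routing tree of a network, and must be identified from noisy similarities between its leaves. Castro, Coates and Nowak [1] gave a likelihood framework for this task. They introduced a greedy estimator, the Agglomerative Likelihood Tree (ALT), and proved that both it and the maximum likelihood tree are consistent for a fixed binary tree as the noise vanishes.

Neither estimator is consistent for non-binary trees, because both add superfluous links. Pruning the ALT is mentioned in [1] and set aside in favor of the Maximum Penalized Likelihood Tree (MPLT). The MPLT charges a fixed price per link, calibrated on a Gaussian model with three leaves.

We ask how much data these estimators need for a large tree, and how much any estimator needs. For i.i.d. errors and a worst-case tree with a given minimum link length, we obtain three answers.

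1. For every log-concave error density there are explicit sharp thresholds for binary recovery, compatible recovery and exact recovery. They are attained in $O(N^2)$ time (Theorems 1 and 2).
2. For Gaussian errors and binary trees, no estimator improves the worst-case success probability of the ALT by more than $o(1)$. Allowing non-binary trees triples the data required, and a pruned ALT is then optimal in the same sense (Theorem 3).
3. For Gaussian errors, every penalty that sees the tree only through its number of links loses a factor of order at least $N/\ln N$. This is tight for the MPLT, and a penalty on cluster sizes reduces the loss to a constant (Theorems 4 and 5).

Classical guarantees for tree reconstruction bound every error separately [2]. Ni and Tatikonda [3] show that errors below $1/2$ of the shortest link can be tolerated for binary routing trees, and below $1/4$ for general ones. In our Gaussian model such conditions require $\delta^2\gtrsim16\ln N$ and $\delta^2\gtrsim64\ln N$. The closest stochastic analysis is that of Gascuel and Steel [4], for unrooted binary trees with Gaussian errors. Their upper and lower bounds differ by a factor of two in the variance, and we borrow their device of independent three-leaf subtrees. Balanced planted hierarchies are analyzed up to constant factors in [5], [6], and hierarchies of large communities in random graphs in [7]. In [8] a linkage tree is pruned to obtain a non-binary hierarchy, but the target there is defined by the observed similarities and not by their means. We know of no earlier sharp threshold for arbitrary dendrograms, and no earlier lower bound for the MPLT.

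Section II states the problem. Section III gives the lower bounds, and Section IV the algorithms that meet them. Section V treats penalized likelihood, and Section VI interprets the results for networks. Section VII contains final remarks. The proofs are in Section VIII.

## II. Problem Statement

Let $S$ be a set of $N$ objects and write $L=\ln N$. We identify a tree $T$ with its family of clusters. This family contains $S$ and the singletons, and any two of its members are nested or disjoint. The parent of a cluster $C$ is $f(C)$. A cluster with $2\le|C|<N$ is *proper*. The number $n(T)$ of proper clusters is the number of internal links. A cluster of size two is a *cherry*.

Give each non-singleton cluster $C$ a value $\gamma_C$. The similarity $\gamma_p$ of a pair $p=\{i,j\}$ is the value of the smallest cluster containing $p$. As in [1], $\boldsymbol\Gamma(T)$ is the linear space of such similarity vectors, and $\overline{\mathcal G(T)}$ is the cone on which $\gamma_C\ge\gamma_{f(C)}$ for all proper $C$. We say that $(T,\gamma)$ has *gap* $\delta>0$ if

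$$\gamma_C-\gamma_{f(C)}\ge\delta\quad\text{for every proper }C\in T .$$

For each unordered pair we observe

$$x_p=\gamma_p+\xi_p .$$

The errors $\xi_p$ are i.i.d. with a log-concave density $\varphi$ of mean $0$ and variance $1$. The density may be asymmetric, may have bounded support, and may depend on $N$. In particular, $x_p$ may be an average of repeated measurements. In the equal-variance Gaussian model of [1], the average of the two directed measurements of a pair is sufficient, so that model is ours after rescaling.

Define

$$\Psi_{\rm ex}(\delta)=\sup_{\widehat T}\ \inf_{(T,\gamma)\text{ with gap }\delta}\Pr(\widehat T=T),$$

where the estimator $\widehat T$ may depend on $\varphi$ and $\delta$. Define $\Psi_{\rm bin}(\delta)$ in the same way with $T$ restricted to binary trees. Define $\Psi_{\rm com}(\delta)$ with $T$ unrestricted and the event $\widehat T=T$ replaced by $\widehat T\supseteq T$. This last task asks only for a compatible tree, which may have superfluous links. All limits are taken as $N\to\infty$.

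## III. Characterization of the Recovery Thresholds

Let $q_\nu(W)$ be the number that a random variable $W$ exceeds with probability $1/\nu$. For independent errors $\xi_0,\xi_1,\dots$ put

$$D=\xi_1-\xi_0,\qquad Y=\max_{1\le i\le N}\xi_i-\xi_0,\qquad Z=\xi_0-\tfrac12(\xi_1+\xi_2),$$

$$\alpha=q_{N^2}(\xi_0),\qquad\beta=q_N(-\xi_0),\qquad\zeta_\pm=q_N(\pm Z).$$

The three thresholds are

$$\delta_{\rm bin}=q_N(D),\qquad\delta_{\rm com}=q_N(Y),\qquad\delta_{\rm ex}=\max\{\alpha+\beta,\ \zeta_++\zeta_-\}.$$

**Theorem 1:** Fix $\epsilon\in(0,1)$ and let $\bullet$ be any of bin, com and ex. If $\delta\le(1-\epsilon)\delta_\bullet$, then $\Psi_\bullet(\delta)\to0$, uniformly over log-concave $\varphi$.

*Remark 1:* The two terms of $\delta_{\rm ex}$ are different obstructions. Below $\alpha+\beta$, true cherries under a node of high degree are confused with pairs that have large errors. Thresholds of this form also occur in sparse support recovery [9]. Below $\zeta_++\zeta_-$, a cluster of three leaves with a cherry is confused with one that has none.

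*Remark 2:* Elementary tail estimates give the following asymptotic values.

| Errors | $\delta_{\rm bin}$ | $\delta_{\rm com}$ | $\alpha+\beta$ | $\zeta_++\zeta_-$ |
|---|---|---|---|---|
| Standard Gaussian | $\sqrt{4L}$ | $\sqrt{8L}$ | $(2+\sqrt2)\sqrt L$ | $\sqrt{12L}$ |
| Laplace with scale $b$ | $bL$ | $2bL$ | $3bL$ | $2bL$ |
| Uniform on $[-b,b]$ | $2b$ | $2b$ | $2b$ | $4b$ |

Either obstruction can dominate. For Gaussian errors the second does so narrowly, since $(2+\sqrt2)^2=11.65\ldots$

## IV. Hierarchical Clustering Algorithms

### A. Agglomeration and Pruning

For disjoint sets $A,B$, let $\bar x(A,B)$ and $\bar\xi(A,B)$ be the averages of $x$ and $\xi$ over the pairs joining $A$ to $B$. *Average linkage* starts from the singletons and repeatedly merges the two current clusters with the largest $\bar x(A,B)$. It assigns their union the value $\widehat\gamma_{A\cup B}=\bar x(A,B)$. For Gaussian errors this is exactly the ALT. We use it for every $\varphi$, and call its output $T_{\rm A}$. It takes $O(N^2)$ time [10].

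Given thresholds $\tau(k)$, we prune $T_{\rm A}$ from the top down.

1. Retain the root and the singletons.
2. Visit the proper clusters $C$ of $T_{\rm A}$, parents first. Let $P$ be the smallest *retained* cluster strictly containing $C$. Retain $C$ if and only if $\widehat\gamma_C-\widehat\gamma_P>\tau(|P|)$.

Call the result $T_{\rm P}$. This rule differs from the pruning mentioned in [1] in two ways. A cluster is compared with its retained ancestor, whose value is an average of at least $|P|-1$ observations. The threshold also depends on the size of that ancestor. With $\eta=L^{-1/2}$ and $K=L^3$, we take

$$\tau(k)=\begin{cases}(1+\eta)\zeta_+,&k\le K,\\ (1+\eta)\alpha+\eta,&k>K.\end{cases}\tag{1}$$

These thresholds depend on $\varphi$ but not on $\delta$.

**Theorem 2:** Fix $\epsilon>0$. The following hold with probability $1-o(1)$, uniformly over log-concave $\varphi$ and over $(T,\gamma)$ with gap $\delta$.

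(i) If $T$ is binary and $\delta\ge(1+\epsilon)\delta_{\rm bin}$, then $T_{\rm A}=T$.

(ii) If $\delta\ge(1+\epsilon)\delta_{\rm com}$, then $T_{\rm A}\supseteq T$.

(iii) If $\delta\ge(1+\epsilon)\delta_{\rm ex}$, then $T_{\rm P}=T$.

Thus neither a global search nor a linkage adapted to $\varphi$ can lower these thresholds.

### B. The Minimax Success Probability for Gaussian Errors

For Gaussian errors we can describe the whole transition. Let $Q$ be the standard normal tail function.

**Theorem 3:** For standard Gaussian errors, uniformly in $\delta>0$,

$$\Psi_{\rm bin}(\delta)=\exp\Big\{-\frac{2N}{3}\,Q\Big(\frac{\delta}{\sqrt2}\Big)\Big\}+o(1),\qquad \Psi_{\rm ex}(\delta)=\exp\Big\{-\frac{N}{\sqrt3}\,Q\Big(\frac{\delta}{\sqrt6}\Big)\Big\}+o(1).$$

Up to $o(1)$, the first value is attained by the ALT. The second is attained by $T_{\rm P}$ when the first line of (1) is replaced by

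$$\tau(3)=\frac\delta2+\frac{3\ln3}{2\delta},\qquad\tau(k)=\frac\delta2\quad(4\le k\le K).\tag{2}$$

*Remark 3:* The hard instances for $\Psi_{\rm ex}$ have at most three children per node. Larger degrees therefore make the Gaussian problem asymptotically no harder.

## V. Limits of Penalized Likelihood

In this section the errors are standard Gaussian. Up to an additive constant, the profile log-likelihood of a tree $T'$ is

$$\ln\mathcal L(x|T')=-\tfrac12\min_{\gamma'\in\overline{\mathcal G(T')}}\|x-\gamma'\|^2 .$$

The MPLT maximizes $\ln\mathcal L(x|T')-\lambda n(T')$. In contrast with Remark 3, it deteriorates as the degree grows.

**Theorem 4:** Let $d\le N$, $d\to\infty$ and $\delta^2\le d/5$. There is a pair $(T,\gamma)$ with gap $\delta$ and at most $d$ children per node such that, with probability $1-o(1)$, some tree $T'$ satisfies

$$n(T')=n(T)\qquad\text{and}\qquad\mathcal L(x|T')>\mathcal L(x|T).$$

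On this event no value of $\lambda$ selects the true tree, even if it is chosen after seeing the data. The same holds for any other function of the number of links, and for maximum likelihood with the true number of links supplied. The reason is that one link can group the $d$ children of a node in nearly $2^d$ ways, and a well-chosen group gains order $d$ in log-likelihood. A true cherry gains only order $\delta^2$.

The next theorem shows that this bound has the right order, and gives a remedy. Let $\Sigma(T')$ be the sum of the sizes of the proper clusters of $T'$.

**Theorem 5:** Let $(T,\gamma)$ have gap $\delta$, with $\delta^2\ge64\lambda$. The following hold with probability $1-o(1)$, uniformly over such instances.

(i) If $T$ has at most $d$ children per node and $\lambda\ge30(d+L)$, then $T$ is the unique MPLT.

(ii) If $\lambda\ge30L$, then $T$ is the unique maximizer of $\ln\mathcal L(x|T')-\lambda\Sigma(T')$, whatever its degrees.

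*Remark 4:* For $2\le d\le N$, the best-tuned MPLT therefore needs $\delta^2=\Theta(d+\ln N)$ on trees with at most $d$ children per node. Sufficiency is Theorem 5(i). If $\delta^2\le(d+L)/10$, failure follows from Theorem 4 when $d>L$, and from Theorem 1 for binary trees when $d\le L$.

## VI. Consequences for Network Topology Identification

Suppose that each pair of receivers is probed $\rho$ times, with independent Gaussian errors of variance $\sigma^2$. Suppose also that every internal link adds at least $g$ to the similarity. Then $\delta^2=\rho g^2/\sigma^2$.

In the worst case, identifying the logical topology takes $(12+o(1))(\sigma/g)^2\ln N$ probes per pair. One third of this suffices if the topology is known to be binary. The MPLT can require order $(\sigma/g)^2d$ probes per pair when a single device serves $d$ receivers directly. This limitation belongs to the criterion, so a better Monte Carlo search for its maximizer cannot remove it.

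## VII. Final Remarks

For i.i.d. Gaussian errors, the greedy estimator of [1] is asymptotically minimax on binary trees, and becomes so on all trees after pruning. The penalized estimator can be improved by a factor of order $N/\ln N$ in the amount of data, and by no more.

The results are asymptotic, and the error terms in the proofs decay slowly. They do not cover unequal error distributions, for which the simulations in [1] show a benefit from global search. We have not optimized the constants in Theorem 5, and we do not know whether some penalized likelihood attains the constant $12$.

## VIII. Proofs of the Results

We use the following standard facts [11, Section 5]. Convolutions of log-concave densities are log-concave, and so are their distribution and tail functions. A centered log-concave variable is positive with probability at least $1/e$. If its variance is one, its density is at most $1$ and $\Pr(|\xi|>t)\le e^{1-t}$.

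The maximum in $Y$ has the log-concave density $NF^{N-1}\varphi$, where $F$ is the distribution function of $\varphi$. Hence each of $\pm\xi_0$, $\pm Z$, $D$ and $Y$ has a log-concave density bounded by $1$, and is positive with probability at least $1/e$. It follows that all the quantiles in Section III are at least $1/4$ for $N\ge10$.

We also have $\Pr(1/4<\pm\xi_0\le5)\ge e^{-1}-1/4-e^{-4}$. So $\varphi$ exceeds $1/50$ somewhere on each side of $[-1/4,1/4]$, and by log-concavity

$$\varphi\ge1/50\quad\text{on }[-1/4,1/4].\tag{3}$$

**Lemma 1:** Let $W$ be one of $\pm\xi_0,\pm Z,D,Y$. Let $q=q_\nu(W)$ with $\nu\ge10$, and let $0<\epsilon<1$. Then

$$\Pr(W>(1+\epsilon)q)\le e\,\nu^{-1-\epsilon},\qquad\Pr(W>(1-\epsilon)q)\ge e^{-1}\nu^{-1+\epsilon}.$$

If $\overline W$ is an average of possibly dependent copies of $W$, then $\Pr(\overline W\ge t)\le e\Pr(W\ge t)$ for all $t$.

*Proof:* Let $G(t)=\Pr(W>t)$. The function $-\ln G$ is convex, is at most $1$ at $0$, and equals $\ln\nu$ at $q$. This gives the first two bounds.

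The third is a known comparison inequality (see [12]), and we include its proof. It is trivial unless $0<G(t)<1$. In that case convexity gives $h>0$ with $G(s)\le G(t)e^{-h(s-t)}$ for all $s$. By Jensen's inequality,

$$\Pr(\overline W\ge t)\le h\,\mathbb E(\overline W-t+1/h)_+\le h\int_{t-1/h}^\infty G(s)\,ds\le eG(t).\qquad\blacksquare$$

### A. Proof of Theorem 1

It suffices to bound the Bayes success probability under a prior on instances with gap $\delta$. Log-concavity gives

$$\varphi(u-\delta)\varphi(v)\ge\varphi(u)\varphi(v-\delta)\qquad\text{for }u>v.\tag{4}$$

In words, moving a mean of $\delta$ to a larger observation does not decrease the likelihood. We use two devices.

*Independent triples.* Fix $m=\lfloor N/3\rfloor$ disjoint triples of objects and make each a cluster. Join the triples and the leftover objects by a fixed binary tree, whose values are sufficiently low and at least $\delta$ apart along each link. Draw the similarities inside the triples independently from a finite prior. If the Bayes success probability for one triple is $s$, then for the whole tree it is $s^m$.

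*Rivals.* Under a uniform prior on finitely many instances, a *rival* of an instance is another instance whose likelihood is at least as large. An instance with $k$ rivals has posterior probability at most $1/(k+1)$. Hence every estimator succeeds with probability at most

$$\Pr(\text{the true instance has fewer than }k\text{ rivals})+1/(k+1).$$

Success therefore tends to zero if the number of rivals tends to infinity in probability.

**Binary recovery.** Use independent triples, with similarities $(\delta,0,0)$ in uniformly random order. By (4), selecting the largest observation is a Bayes rule. Thus

$$\Psi_{\rm bin}(\delta)\le s^m,\qquad s=\Pr\big(\delta+\xi_0>\max(\xi_1,\xi_2)\big).\tag{5}$$

By Lemma 1, $1-s\ge\Pr(D>\delta)\ge N^{-1+\epsilon}/e$, so $s^m\to0$.

**Compatible recovery.** Fix $m=\lfloor N/3\rfloor$ objects, called anchors, and a uniformly random injection $\pi$ from them into the other objects. Let the proper clusters be the cherries $\{i,\pi(i)\}$, with value $\delta$, and give the root value $0$. Any tree contains at most one of these trees, so compatible recovery identifies $\pi$.

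At least $N/3$ objects are unmatched. By a union bound, the probability that a given anchor $i$ has $x_{ik}>x_{i\pi(i)}$ for some unmatched $k$ is at least $\Pr(Y>\delta)/3\ge N^{-1+\epsilon}/(3e)$. Given $\pi$, these events are independent over $i$. By (4), each one supplies a different rival. The number of rivals thus tends to infinity.

**Exact recovery when $\delta\le(1-\epsilon)(\alpha+\beta)$.** Let the proper clusters be a uniformly random set of $\lfloor N/4\rfloor$ disjoint cherries of value $\delta$, and give the root value $0$. Put $t=(1-\epsilon)\alpha$.

A cherry $p$ has $x_p<t$ whenever $\xi_p<-(1-\epsilon)\beta$, which has probability at least $N^{-1+\epsilon}/e$. Such a cherry therefore exists with probability $1-o(1)$. There are order $N^2$ pairs of unmatched objects, and each independently has $x_p>t$ with probability at least $N^{-2+2\epsilon}/e$. By (4), replacing the low cherry with any of these pairs gives a rival. Again the number of rivals tends to infinity.

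**Exact recovery when $\delta\le(1-\epsilon)(\zeta_++\zeta_-)$.** On $\mathbb R^3$ define

$$\Phi(y)=\varphi(y_0)\varphi(y_1)\varphi(y_2),\qquad\ell(y)=y_0-\tfrac12(y_1+y_2).$$

For large $N$, each set $\{\pm\ell>\zeta_\pm\}\cap[-2L,2L]^3$ has $\Phi$-mass at least $1/(2N)$. It therefore contains a point $y^\pm$ with $\Phi(y^\pm)\ge\omega:=1/(128NL^3)$. Averaging the last two coordinates preserves $\ell$ and does not decrease $\Phi$, so we may assume that they are equal. Put

$$\kappa=\frac{\delta}{\ell(y^+)-\ell(y^-)}\le1-\epsilon,\qquad v=\kappa(y^+-y^-).$$

Then $v_1=v_2=v_0-\delta$. So $v$ describes a triple with a cherry, while $0$ describes a triple without one. For $w\in[-\epsilon/4,\epsilon/4]^3$, log-concavity and (3) give

$$\Phi(\kappa y^\pm+w)\ge\Phi(y^\pm)^\kappa\,\Phi\Big(\frac{w}{1-\kappa}\Big)^{1-\kappa}\ge50^{-3}\omega^{1-\epsilon}.$$

Since $(\kappa y^++w)-v=\kappa y^-+w$, we obtain

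$$\int\min\{\Phi(y),\Phi(y-v)\}\,dy\ge(\epsilon/100)^3\,\omega^{1-\epsilon}.$$

Use independent triples with the uniform prior on $\{0,v\}$. The Bayes error $1-s$ is half this integral. Hence $m(1-s)\to\infty$ and $s^m\to0$. ■

### B. Proof of Theorem 2

Call a true cluster *small* if it has at most $K$ objects, and *large* otherwise.

**Lemma 2:** With probability $1-o(1)$, uniformly in $\varphi$ and $T$, all of the following hold.

(a) Every pair $p$ has $\xi_p\le(1+\eta)\alpha$.

(b) If distinct $i,j$ lie in a common small cluster, then $\xi_{ij}\ge-(1+\eta)\beta$, and $\xi_{ik}-\xi_{ij}\le(1+\eta)\delta_{\rm com}$ for all $k\ne i,j$.

(c) If distinct pairs $p,p',p''$ lie in a common small cluster, then
$$-(1+\eta)\zeta_-\le\xi_p-\tfrac12(\xi_{p'}+\xi_{p''})\le(1+\eta)\zeta_+ .$$

(d) If $H$ is large and $\emptyset\ne A\subsetneq H$, then $|\bar\xi(A,H\setminus A)|\le\eta$.

*Proof:* The maximal small clusters are disjoint. So at most $NK^{k-1}$ ordered $k$-tuples of objects lie in a common small cluster. By Lemma 1, statements (a)–(c) fail with probability $O(K^5N^{-\eta})=O(L^{15}e^{-\sqrt L})=o(1)$.

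By Bernstein's inequality [13, Section 2.8], an average of $k$ errors exceeds $\eta\le1$ in absolute value with probability at most $2e^{-ck\eta^2}$, for an absolute constant $c>0$. A split of $H$ whose smaller side has $a$ objects separates at least $aK/2$ pairs. So (d) fails with probability at most $2N\sum_{a\ge1}N^ae^{-caL^2/2}=o(1)$. ■

**The first wrong merge.** The *host* of a nonempty set $A\ne S$ is the smallest true cluster strictly containing it. Call $A$ *admissible* if it is a union of children of its host. Singletons are admissible, and merging two admissible sets with the same host gives an admissible set or $S$.

An admissible set is nested with or disjoint from every true cluster. A binary tree is maximal among families of nested or disjoint nonempty sets. Hence, if every merge joins sets with the same host, then $T_{\rm A}\supseteq T$.

Otherwise, consider the first merge of sets $A,B$ with different hosts. Label them so that the host $H$ of $A$ is no larger than the host of $B$. Then $H$ is either disjoint from the host of $B$ or inside one of its children. In the latter case that child contains $A$, so it is not part of $B$. In both cases $B\cap H=\emptyset$.

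Any other current cluster that meets $H$ is admissible and cannot contain $H$, so it lies inside $H$. Thus $H\setminus A$ is a union of current clusters, and the merging rule gives $\bar x(A,B)\ge\bar x(A,H\setminus A)$. The similarities between $A$ and $H\setminus A$ equal $\gamma_H$, while those between $A$ and $B$ are at most $\gamma_H-\delta$. Therefore

$$\bar\xi(A,B)-\bar\xi(A,H\setminus A)\ge\delta.\tag{6}$$

**Part (i).** If $T$ is binary, then $A$ and $B$ are true clusters that are not siblings. Relabel them so that they lie $j$ and $j'\le j$ levels below their nearest common ancestor. Then $j\ge2$, so the parent of $A$ is disjoint from $B$. If $A'$ is the sibling of $A$, the argument for (6) gives

$$\bar\xi(A,B)-\bar\xi(A,A')\ge(j-1)\delta.\tag{7}$$

For a given $j$ there are at most $2N\cdot2^j$ choices of $(A,B)$. For each choice, the left side of (7) is an average of copies of $D$.

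Let $G(t)=\Pr(D>t)$. Since $2G$ is log-concave and $2G(0)=1$, we have $2G(k\delta)\le(2G(\delta))^k$ for $k\ge1$. Lemma 1 now gives

$$\Pr(T_{\rm A}\ne T)\le2eN\sum_{j\ge2}\big(4G(\delta)\big)^{j-1}.\tag{8}$$

This tends to zero, because Lemma 1 gives $NG(\delta)\to0$.

**Part (ii).** Assume the conclusions of Lemma 2. If $H$ is small, the left side of (6) is an average of differences $\xi_{ik}-\xi_{ij}$ covered by (b). It is then at most $(1+\eta)\delta_{\rm com}$. If $H$ is large, it is at most $(1+\eta)\alpha+\eta$, by (a) and (d). For large $N$,

$$\Pr(Y>\alpha)\ge e^{-1}\big(1-(1-N^{-2})^N\big)\ge\frac1{2eN}>eN^{-1-\eta}.$$

So $\alpha\le(1+\eta)\delta_{\rm com}$ by Lemma 1. In both cases the left side of (6) is at most $(1+o(1))\delta_{\rm com}<\delta$, and no wrong merge occurs.

**Part (iii).** Assume the conclusions of Lemma 2. For large $N$ we have $\eta\le\beta$ and

$$\delta>(1+\eta)(\alpha+\beta)+2\eta.\tag{9}$$

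By (b) and (d), every split of a true cluster has average error at least $-(1+\eta)\beta$. Together with (a) and (9), this rules out (6). Hence $T_{\rm A}\supseteq T$.

We show by induction from the root that the pruning is correct. Suppose that all ancestors of $C$ were treated correctly. Then $P$ is the smallest true cluster strictly containing $C$.

Let $E_C$ be the set of pairs joining the two children of $C$ in $T_{\rm A}$, and define $E_P$ likewise. A true cluster containing a pair of $E_C$ belongs to $T_{\rm A}$, so it contains $C$. The same holds for $P$. Consequently

$$\widehat\gamma_C-\widehat\gamma_P=g+\bar\xi(E_C)-\bar\xi(E_P),\tag{10}$$

where bars denote averages, $g=0$ if $C\notin T$, and $g\ge\delta$ if $C\in T$. The sets $E_C$ and $E_P$ are disjoint, and $|E_P|\ge|P|-1\ge2$.

If $P$ is small, the error in (10) is an average of the quantities in (c). It lies in $[-(1+\eta)\zeta_-,(1+\eta)\zeta_+]$. The decision is correct because $\delta>(1+\eta)(\zeta_++\zeta_-)$.

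If $P$ is large, the error lies in $[-(1+\eta)\beta-\eta,\ (1+\eta)\alpha+\eta]$. The decision is correct by (9). ■

### C. Proof of Theorem 3

The functions $\Psi_{\rm bin}$, $\Psi_{\rm ex}$ and the two exponentials are nondecreasing in $\delta$. The exponentials tend to zero at $\delta^2=3.5L$ and $\delta^2=11.8L$, respectively. It is therefore enough to treat $\delta^2\ge3.5L$ for binary trees and $\delta^2\ge11.8L$ for general trees. We use the fact that $e^{-(1+o(1))\mu}=e^{-\mu}+o(1)$ uniformly in $\mu\ge0$.

**Binary trees.** If both $\xi_1$ and $\xi_2$ exceed $\delta+\xi_0$, then $Z<-\delta$. This has probability $Q(\delta\sqrt{2/3})=o(Q(\delta/\sqrt2))$. Thus in (5) we have $1-s=(2+o(1))Q(\delta/\sqrt2)$, which gives the upper bound on $\Psi_{\rm bin}$.

For the ALT, return to (7). By (8), the cases $j\ge3$ contribute $O(Ne^{-\delta^2/2})=o(1)$. Now let $j=2$.

- Unless $A$, $A'$ and $B$ are all singletons, the left side of (7) has variance at most $3/2$.
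- If $j'=2$, then (7) also holds with $A$ and $B$ exchanged. The average of the two left sides has variance at most $3/2$.

These cases contribute $O(Ne^{-\delta^2/3})=o(1)$. In the remaining case, $A\cup A'\cup B$ is a true cluster of three objects whose cherry does not have the largest observation. There are at most $N/3$ true clusters of three objects, and they are disjoint. By independence, the ALT succeeds with probability at least $s^{N/3}-o(1)$.

**General trees: the algorithm.** We have $\alpha\le2\sqrt L$, $\beta\le\sqrt{2L}$ and $(2+\sqrt2)^2<11.8$. So (9) holds for large $N$. The proof of Theorem 2(iii) then shows, with probability $1-o(1)$, that $T_{\rm A}\supseteq T$ and that the induction step is correct whenever $P$ is large.

If $4\le|P|\le K$, then $|E_P|\ge3$. The error in (10) is then an average of variables $\xi_p-(\xi_{p'}+\xi_{p''}+\xi_{p'''})/3$, for distinct pairs in a common small cluster. There are at most $NK^7$ such variables, each of variance $4/3$. All are smaller than $\delta/2$ in absolute value, except with probability $2NK^7e^{-3\delta^2/32}=o(1)$. So these steps are correct too.

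It remains to treat true clusters $P$ of three objects. The *contrast* of a pair in $P$ is its observation minus the average of the other two. It has variance $3/2$. Put $z=\delta/\sqrt6$ and $b=(\ln3)/(2z)$. Then

$$\tau(3)=\sqrt{3/2}\,(z+b),\qquad Q(z\pm b)=(3^{\mp1/2}+o(1))\,Q(z).$$

If $P$ has no cherry, an error requires one of its three contrasts to exceed $\tau(3)$. This has probability at most $3Q(z+b)$. If $P$ has a cherry, an error requires the contrast of that cherry to be at most $\tau(3)$. This has probability $Q(z-b)$. Both bounds equal $(\sqrt3+o(1))Q(z)$.

These events are independent for different $P$. The success probability is thus at least

$$\big(1-(\sqrt3+o(1))Q(z)\big)^{N/3}-o(1)=\exp\{-NQ(z)/\sqrt3\}-o(1).$$

**General trees: the converse.** Use independent triples. Give the vector $0$ probability $1/2$, and each of the three arrangements of $v=\delta(2/3,-1/3,-1/3)$ probability $1/6$.

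The log-likelihood ratio of $v$ to $0$ is $\frac{2\delta}3\ell(x)-\frac{\delta^2}3$. So an arrangement has larger posterior probability than $0$ exactly when its contrast exceeds $\tau(3)$. Under an arrangement of $v$, the Bayes rule therefore errs with probability at least $Q(z-b)$.

Under $0$, it errs if some contrast exceeds $\tau(3)$. The contrasts sum to zero, so if two exceed $\tau(3)$, the third is below $-2\tau(3)$. The error probability is therefore at least $3Q(z+b)-3Q(2z)$.

Hence the Bayes error per triple is at least $(\sqrt3-o(1))Q(z)$, which gives the matching upper bound on $\Psi_{\rm ex}$. ■

### D. Proof of Theorem 4

Let $u$ be the largest even number not exceeding $\min(d,N-3)$, so that $u\ge d-4$. The root of $T$ has two children. One is a cluster $U$ whose $u$ children are all leaves. The other is the root of a binary tree containing a cluster $P$ of three objects. Give the link above the cherry of $P$ length $\delta$, and all other internal links length $N$.

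We find a false cluster by a sign-selection argument familiar from discrepancy theory [14]. Split $U$ into fixed halves $U_1,U_2$. For $j\in U_2$ let $R_j=\sum_{i\in U_1}\xi_{ij}$, and put

$$A=U_1\cup\{j\in U_2:R_j>0\}.$$

The $R_j$ are independent $\mathcal N(0,u/2)$ variables. The errors inside $U_1$ and inside $U_2$ are independent of $A$. Hence, in probability,

$$\frac{|A|}u\to\frac34,\qquad\sum_{p\subseteq A}\xi_p=\sum_{j\in U_2}(R_j)_++O_{\Pr}(u)=(1+o(1))\frac{u^{3/2}}{4\sqrt\pi}.$$

Form $T'$ by inserting $A$ and deleting the cherry of $P$. With probability $1-o(1)$ we have $A\ne U$, and so $n(T')=n(T)$.

First compare the least squares fits in $\boldsymbol\Gamma(T)$ and $\boldsymbol\Gamma(T')$. Let $k=\binom{|A|}2$ and $\theta=k/\binom u2$. Then $k/u^2\to9/32$ and $\theta\to9/16$. Inserting $A$ lowers the residual sum of squares by

$$\frac{\big(\sum_{p\subseteq A}\xi_p-\theta\sum_{p\subseteq U}\xi_p\big)^2}{k(1-\theta)}=\Big(\frac{32}{63\pi}+o(1)\Big)d .$$

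Deleting the cherry raises it by $2/3$ times the square of its contrast, that is, by

$$\tfrac23\big(\delta+O_{\Pr}(1)\big)^2\le\big(\tfrac2{15}+o(1)\big)d .$$

Since $32/(63\pi)>0.16>2/15$, the fit on $T'$ is strictly better with probability $1-o(1)$.

It remains to check that this fit is monotone. The fitted value of $A$ exceeds that of $U$, because the quantity squared in the numerator above is positive. With probability $1-o(1)$, every error is at most $3\sqrt L$ in absolute value. Every other fitted value is then within $\delta+3\sqrt L=o(N)$ of the true one, so the links of length $N$ stay positive.

Thus the fit lies in $\overline{\mathcal G(T')}$. Imposing monotonicity on $T$ can only lower its likelihood, so $\mathcal L(x|T')>\mathcal L(x|T)$. ■

### E. Proof of Theorem 5

The proof combines a distance bound with a weighted union bound of the kind used in Gaussian model selection [15].

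Fix $T'\ne T$ and let $T_0=T\cap T'$. Call the clusters of $T\setminus T'$ *missing*, and let them have number $r$ and total size $M$. Call the clusters of $T'\setminus T$ *false*, and let them have number $s$ and total size $M'$. Assign each missing or false cluster to the smallest cluster $P$ of $T_0$ containing it. It is then a union of children of $P$ in $T_0$.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\boldsymbol\Gamma(T_0)$ in $\boldsymbol\Gamma(T)+\boldsymbol\Gamma(T')$. Each of these spaces is spanned by the indicators $1\{p\subseteq C\}$ of the corresponding clusters. So $\Pi$ has rank at most $r+s$.

**Lemma 3:** Every $\gamma'\in\overline{\mathcal G(T')}$ satisfies $\|\Pi(\gamma-\gamma')\|^2\ge\delta^2M/8$.

*Proof:* Write $\Pi(\gamma-\gamma')=\gamma-\gamma''$, where $\gamma''-\gamma'\in\boldsymbol\Gamma(T_0)$. Let $C$ be a missing cluster assigned to $P$, and let $t\in(\gamma_C-\delta,\gamma_C)$.

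Call two children of $P$ in $T_0$ equivalent if they are equal or if $\gamma''>t$ on the pairs joining them. On pairs joining different children, $\gamma''-\gamma'$ is a single constant. Since $\gamma'$ is monotone, this is an equivalence relation, and the union of each class is a cluster of $T'$. Hence $C$ is not the union of one class. There are two possibilities.

- The set $C$ meets several classes. Then at least $|C|-1$ pairs inside $C$ have $\gamma''_p\le t$, while $\gamma_p\ge\gamma_C$.
- The set $C$ lies strictly inside the union of one class. Then at least $|C|$ pairs with exactly one end in $C$ have $\gamma''_p>t$, while $\gamma_p\le\gamma_C-\delta$.

In either case there are at least $|C|/2$ pairs $p$ meeting $C$ for which $t$ lies between $\gamma_p$ and $\gamma''_p$, and

$$|t-\gamma_p|\ge\min\{\gamma_C-t,\ t-\gamma_C+\delta\}.$$

For fixed $t$, the proper clusters $C$ with $t\in(\gamma_C-\delta,\gamma_C)$ are disjoint, by the gap condition. So each pair is counted at most twice. Summing over $C$ and integrating over $t$ gives

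$$\sum_{C\text{ missing}}\frac{|C|}2\cdot\frac{\delta^2}4\le2\sum_p\frac{(\gamma_p-\gamma''_p)^2}2.\qquad\blacksquare$$

**Counting trees.** For part (ii) take $d=N$. We bound the number of trees $T'$ with given $(r,s,M,M')$. There are at most $N^r$ choices of the missing clusters. The false clusters can be specified in two ways.

First, we may list their elements, marking the last element of each cluster. This gives at most $(2N)^{M'}$ choices.

Second, we may name the node of $T_0$ to which each false cluster is assigned, in at most $N^s$ ways. Suppose that $P$ is assigned $s_P$ false clusters, and missing clusters of total size $M_P$. Then $P$ has at most $d+M_P$ children in $T_0$. Naming the parent in $T'$ of each of these children and of each false cluster determines the tree at $P$. The number of choices is at most

$$(s_P+1)^{d+M_P+s_P}\le2^{ds_P}N^{M_P+s_P}.$$

The number of trees is therefore at most $\min\{N^{r+2M'},\,2^{ds}N^{r+M+2s}\}\le e^{2J}$, where

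$$J=ML+\min\{M'L,\ s(d+L)\}\ge(r+s)L\ge L .$$

**Comparing likelihoods.** A chi-square variable with $k$ degrees of freedom exceeds $2k+3t$ with probability at most $e^{-t}$ [16, Lemma 1]. Take $t=9J$. There are at most $N^6$ quadruples $(r,s,M,M')$. So, with probability at least $1-1/N$,

$$\|\Pi\xi\|^2\le29J\quad\text{for every }T'\ne T .$$

With probability $1-o(1)$ we also have $|\xi_p|\le3\sqrt L<\delta/2$ for all $p$. The least squares fit on $T$ is then monotone.

Let $R$ be the squared distance from $\xi$ to $\boldsymbol\Gamma(T)+\boldsymbol\Gamma(T')$. The residual sum of squares of $T$ is at most the squared distance from $\xi$ to $\boldsymbol\Gamma(T_0)$, which is $R+\|\Pi\xi\|^2$. For any $\gamma'\in\overline{\mathcal G(T')}$,

$$\|x-\gamma'\|^2\ge R+\|\Pi(\gamma-\gamma'+\xi)\|^2\ge R+\tfrac12\|\Pi(\gamma-\gamma')\|^2-\|\Pi\xi\|^2 .$$

Lemma 3 now gives

$$\ln\mathcal L(x|T)-\ln\mathcal L(x|T')\ge\frac{\delta^2M}{32}-29J\ge2\lambda M-29J .$$

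In part (i), the penalty of $T'$ minus that of $T$ is $\lambda(s-r)\ge\lambda(s-M)$. The penalized log-likelihood of $T$ therefore exceeds that of $T'$ by at least

$$M(\lambda-29L)+s\big(\lambda-29(d+L)\big)>0 .$$

In part (ii), the difference of penalties is $\lambda(M'-M)$, and the excess is at least $(M+M')(\lambda-29L)>0$. ■
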